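\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ran}{ran}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{Sharp bounds for the effect of inactive constraints on Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare Tikhonov regularization with and without pointwise bounds when the exact solution keeps a positive distance from the bounds. Suppose that the adjoint operator maps into $L^\infty$ and that the unconstrained method has order $p\in(0,1/2)$ for exact data. We show that the order of the constrained method lies between $p$ and $1/(3-2p)$, and that every such value occurs, even for injective integral operators. For noisy data the bounds can raise an arbitrarily small order to $1/2$, but not further; these examples have a null space. We prove corresponding sharp results for Lipschitz kernels and for adjoints that map into $L^r$, $2<r<\infty$. In the last case the bounds can also lower the order. The results apply to joint Tikhonov and Lavrentiev regularization if the state depends continuously on the control in the maximum norm, the state constraint is strictly inactive at the solution and the Lavrentiev parameter is small.
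\end{abstract}

\section{Introduction}

Let $D\subset\RR^N$ be a bounded domain, let $b\in L^\infty(D)$, and let $S$ be a compact linear operator from $U=L^2(D)$ into a real Hilbert space $Y$. Lorenz and R\"osch~\cite{LR} study the minimizers $u_\alpha^\lambda$ of
\begin{equation}
\label{eq:P}\tag{$P_\alpha^\lambda$}
\min\norm{Su-y_d}^2+\alpha\norm{u}^2\quad\text{s.t. }0\le u\le b\text{ on }D,\quad \lambda u+Su\le\psi\text{ on }D'\subset D.
\end{equation}
Much of their paper concerns an exact solution $\bar u$ at which no constraint is active. Accordingly, we assume throughout that
\begin{equation}
\label{eq:interior}
y_d=S\bar u,\qquad \tau\le\bar u\le b-\tau\ \text{ a.e. on }D\text{ for some }\tau>0.
\end{equation}
Their Theorem~4.1 states that the constraints are also inactive at $u_\alpha^0$ for small $\alpha$. Its main hypotheses, besides strict inactivity at $\bar u$, are the source condition $\bar u\in\ran S^*$ and compactness of $S^*:Y\to L^\infty(D)$. In this situation the constraints have no asymptotic effect.

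We ask how far this conclusion extends. The feasible set has no interior in $L^2(D)$, so the bounds may stay active along the regularization path although they are inactive in the limit. We show that they can then change the order of convergence, and we determine by how much.

A strictly inactive state constraint plays no role in this question (Section~\ref{sec:lav}), so we omit it for now. For $y\in Y$ let $u_\alpha(y)$ minimize $\norm{Su-y}^2+\alpha\norm{u}^2$ subject to $0\le u\le b$, and let $v_\alpha(y)$ be the unconstrained minimizer. We consider the errors
\[
e_\alpha=u_\alpha(y_d)-\bar u,\qquad f_\alpha=v_\alpha(y_d)-\bar u,\qquad
\Err(\delta)=\sup_{\norm{y-y_d}\le\delta}\ \inf_{\alpha>0}\norm{u_\alpha(y)-\bar u}.
\]
With $\ord F=\sup\{a\ge0\mid F(t)=O(t^a)\text{ as }t\to0\}$, their orders are
\[
p=\ord\norm{f_\alpha},\qquad q=\ord\norm{e_\alpha},\qquad \rho=\ord\Err(\delta).
\]
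The number $p$ measures the smoothness of $\bar u$ relative to $S$. If $0<p<1$, the unconstrained method has order $2p/(2p+1)$ for noisy data~\cite{N97}.

We use a scale of assumptions on the adjoint: for some $2<r\le\infty$ and $0<\theta\le1$,
\begin{equation}
\label{eq:A}\tag{A}
\norm{S^*w}_{L^r(D)}\le K\norm{w}^\theta\norm{S^*w}^{1-\theta}\quad\text{for all }w\in Y.
\end{equation}
The orders depend on $r$ and $\theta$ only through
\[
\nu=\frac{\theta}{2-4/r}.
\]
The hypothesis of~\cite{LR} implies~\eqref{eq:A} with $r=\infty$, $\theta=1$ and $\nu=1/2$. For Fredholm operators with Lipschitz kernel, as in~\cite[Section~6.2]{LR}, on a Lipschitz domain one can take $r=\infty$ and $\nu=N/(2N+4)$.

Let~\eqref{eq:A} hold and let $p<1$. Theorem~\ref{thm:main} shows that the bounds do not change the orders if $p\ge\nu$. If $p<\nu$, then
\begin{align}
\min\Bigl\{p,\frac{\nu+p}{2(1+\nu-p)}\Bigr\}&\le q\le\frac{\nu}{1+\nu-p},\label{eq:q}\\
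\min\Bigl\{\frac{2p}{2p+1},\frac{\nu+p}{2\nu+1}\Bigr\}&\le\rho\le\frac{2\nu}{2\nu+1}.\label{eq:rho}
\end{align}
Theorem~\ref{thm:sharp} shows that, for $0<p<\min\{\nu,1\}$, every value in either interval occurs in each of the following classes of operators on a cube of dimension $N\ge2$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
\text{class} & \nu & \text{largest }q & \text{largest }\rho\\ \hline
S^*:Y\to L^\infty\text{ bounded} & \frac12 & \frac1{3-2p} & \frac12\\
\text{Lipschitz kernel, }N=2 & \frac14 & \frac1{5-4p} & \frac13\\
\text{Lipschitz kernel, }N=3 & \frac3{10} & \frac3{13-10p} & \frac38\\
S^*:Y\to L^r\text{ bounded, }r<\infty & \frac{r}{2r-4} & \frac{r}{3r-4-(2r-4)p} & \frac{r}{2r-2}
\end{array}
\]
The examples for $q$ can be chosen injective. Those for $\rho$ have a null space, and $\bar u$ is the solution of minimal norm. Under the operator hypotheses of~\cite{LR}, the values in the first row are approached arbitrarily closely.

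The last column does not depend on $p$. Bounds that are inactive at $\bar u$ can therefore produce the rate $\sqrt\delta$, which~\cite{LR} derives from the source condition, however small the positive unconstrained order is. For $r<4$ they can produce rates beyond the classical saturation rate $\delta^{2/3}$. They can lower the order precisely in the range $1/2<p<\nu$, which is empty for $r=\infty$.

Rates under the projected source condition go back to Neubauer~\cite{N88}; see also \cite[Section~5.4]{EHN} and~\cite{FH}. Without constraints, H\"older rates in the norm are characterized by spectral decay~\cite{N97}. With constraints, \cite[Theorem~4.4]{LR} recovers the source condition from a rate for the residual, and necessary conditions for rates in control problems are studied in~\cite{WW,vD}. For general convex penalties, Flemming~\cite{F} proves a converse result for a skewed Bregman distance, and Miller~\cite{M} characterizes H\"older rates of the residual. These two results do not start from the error in the norm, and~\cite[Section~4]{F} lists converse results in the norm as an open problem. Theorems~\ref{thm:conv} and~\ref{thm:convnoise} are such results for pointwise bounds under~\eqref{eq:interior} and~\eqref{eq:A}. We know of no earlier version of~\eqref{eq:q} or~\eqref{eq:rho}.

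Some of our tools are familiar from other settings. Inequality~\eqref{eq:A} with $r=\infty$ is a standard hypothesis in kernel regression~\cite{SHS}. Interpolation inequalities are used in~\cite{HW} to control impulsive noise on sets of small measure. Perturbing the data along a singular vector is the usual device in saturation proofs~\cite{N97}.

Section~\ref{sec:prelim} collects auxiliary facts. We prove error estimates in Section~\ref{sec:direct} and converse results in Section~\ref{sec:converse}. Section~\ref{sec:lav} restores the state constraint, and Section~\ref{sec:examples} contains the examples.

\section{Preliminary results}
\label{sec:prelim}

We write $\norm{\cdot}_r$ for the norm of $L^r(D)$ and put $T=S^*S$. The spectral projection of $T$ for $[0,t]$ is $E_t$. Constants hidden in $\lesssim$ and $\asymp$ may depend on the problem and on fixed exponents, but not on regularization parameters, noise or running indices. Given $y\in Y$ and $\alpha>0$, we set
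\begin{equation}
\label{eq:notation}
u=u_\alpha(y),\quad e=u-\bar u,\quad w=\frac{y-Su}{\alpha},\quad h=S^*w-\bar u,\quad A=\{h\ne e\}.
\end{equation}
A subscript $\alpha$ on $e$, $w$, $h$ or $A$ indicates $y=y_d$.

\begin{lemma}
\label{lem:proj}
The function $e$ is the pointwise projection of $h$ onto $[-\bar u,b-\bar u]$. In particular, $e$ has the sign of $h$, and
\[
\min\{|h|,\tau\}\le|e|\le|h|,\qquad |A|\le\tau^{-2}\norm{e}^2.
\]
If $|A|=0$, then $u=v_\alpha(y)$. If $\norm{e_\alpha}=O(\alpha^a)$ with $a>0$, then $\Err(\delta)=O(\delta^{2a/(2a+1)})$.
\end{lemma}
\begin{proof}
The optimality condition is $u=P_{[0,b]}(S^*w)$, and without constraints it is $u=S^*w$. This gives all assertions but the last; note that $|e|\ge\tau$ on $A$. Adding the variational inequalities for $y$ and $y_d$ yields
\[
\alpha\norm{e-e_\alpha}^2\le\scp{y-y_d}{S(e-e_\alpha)}-\norm{S(e-e_\alpha)}^2\le\tfrac14\norm{y-y_d}^2.
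\]
Now choose $\alpha=\delta^{2/(2a+1)}$.
\end{proof}

The following facts on the unconstrained method are known, see~\cite{N97}.

\begin{lemma}
\label{lem:spec}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] We have $\bar u+f_\beta=-Tf_\beta/\beta$. If $\bar u=T\xi-g$, then $\norm{f_\beta}\le\beta\norm{\xi}+\norm{g}$.
\item[(ii)] We have $\norm{E_\beta\bar u}\le2\norm{f_\beta}$. For $0<a<1$, the relations $\norm{f_\beta}=O(\beta^a)$ and $\norm{E_\beta\bar u}=O(\beta^a)$ are equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
Everything follows from $f_\beta=-\beta(T+\beta)^{-1}\bar u$. For the equivalence use
$\norm{f_\beta}\le\norm{E_\beta\bar u}+\sum_{j\ge0}2^{-j}\norm{E_{2^{j+1}\beta}\bar u}$.
\end{proof}

Assumption~\eqref{eq:A} limits the concentration of functions in $\ran S^*$ on small sets.

\begin{lemma}
\label{lem:small}
Let~\eqref{eq:A} hold. For all measurable $B\subset D$, $z\in Y$ and $\xi\in U$,
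\begin{align}
\norm{S^*z}&\lesssim\norm{S^*z}_{L^2(D\setminus B)}+|B|^{1/(4\nu)}\norm{z},\label{eq:small}\\
\norm{T\xi}_r&\le K\norm{\xi}^{\theta/2}\norm{T\xi}^{1-\theta/2}.\label{eq:T}
\end{align}
\end{lemma}
\begin{proof}
Since $1/2-1/r=\theta/(4\nu)$, the inequalities of H\"older and Young give
\[
\norm{S^*z}_{L^2(B)}\le K\bigl(|B|^{1/(4\nu)}\norm{z}\bigr)^\theta\norm{S^*z}^{1-\theta}
\le\tfrac12\norm{S^*z}+C|B|^{1/(4\nu)}\norm{z}.
\]
This proves~\eqref{eq:small}. For~\eqref{eq:T}, insert $w=S\xi$ in~\eqref{eq:A} and use $\norm{S\xi}^2\le\norm{\xi}\norm{T\xi}$.
\end{proof}

\begin{lemma}
\label{lem:Lr}
Let~\eqref{eq:A} hold and let $\norm{f_\beta}=O(\beta^a)$ with $a\ge0$, $a\ne\theta/2$. Then $\norm{f_\beta}_r=O(\beta^{a-\theta/2})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spec}(i), $f_\beta-f_{\beta/2}=T(2f_{\beta/2}-f_\beta)/\beta$. Hence~\eqref{eq:T} gives $\norm{f_\beta-f_{\beta/2}}_r\lesssim\beta^{a-\theta/2}$. If $a>\theta/2$, we sum over the parameters $2^{-j}\beta$, $j\ge0$, and use that $f_t\to0$ in $U$ as $t\to0$. If $a<\theta/2$, we sum over the parameters $2^j\beta\le1$, $j\ge1$, and use that $f_t=-Tf_t/t-\bar u$ is bounded in $L^r(D)$ for $1/2\le t\le1$.
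\end{proof}

\section{Error estimates for the constrained method}
\label{sec:direct}

We first bound the possible loss of accuracy. Part~(i) below is the usual argument with an approximate source condition and does not need~\eqref{eq:A}.

\begin{theorem}
\label{thm:direct}
Let $\norm{f_\alpha}=O(\alpha^a)$.
\begin{enumerate}
\item[(i)] If $0<a<1/2$, then $\norm{e_\alpha}=O(\alpha^a)$.
\item[(ii)] If $1/2<a<1$ and~\eqref{eq:A} holds, then
$\norm{e_\alpha}=O\bigl(\alpha^a+\alpha^{\frac{\nu+a}{2(1+\nu-a)}}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the subscript $\alpha$. By Lemma~\ref{lem:spec}(ii), $\norm{E_t\bar u}\lesssim t^a$ for all $t>0$. Thus $\bar u=\sum c_n\phi_n$ with orthonormal eigenfunctions $\phi_n$ of $T$ and eigenvalues $\sigma_n>0$. Summation over dyadic intervals gives, for every $\beta>0$,
\begin{equation}
\label{eq:dyadic}
\sum_{\sigma_n>\beta}\frac{c_n^2}{\sigma_n^{2s}}\lesssim\beta^{2(a-s)}\quad(s>a),\qquad
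\sum_{\sigma_n\le\beta}\frac{c_n^2}{\sigma_n^{2s}}\lesssim\beta^{2(a-s)}\quad(0\le s<a).
\end{equation}

(i) By~\eqref{eq:dyadic}, $\bar u=E_\alpha\bar u+S^*\omega$ with $\norm{\omega}\lesssim\alpha^{a-1/2}$. The inequality $\norm{e}^2\le\scp{h}{e}$ gives
\[
\norm{e}^2+\alpha^{-1}\norm{Se}^2\le-\scp{\bar u}{e}\lesssim\alpha^a\bigl(\norm{e}+\alpha^{-1/2}\norm{Se}\bigr),
\]
and the claim follows.

(ii) Now~\eqref{eq:dyadic} shows that $\bar w=\sum c_n\sigma_n^{-1}S\phi_n$ converges, and $\bar u=S^*\bar w$. Splitting this series at $\sigma_n=\beta$, we obtain
\[
\bar w=\omega+S\xi,\qquad\norm{\omega}\lesssim\beta^{a-1/2},\qquad\norm{\xi}\lesssim\beta^{a-1}.
\]
Put $z=w-\bar w$ and $J=\scp{h}{e}+\alpha\norm{z}^2$. Then $h=S^*z$ and $\norm{e}^2\le J$. Since $Se=-\alpha(z+\bar w)$,
\begin{equation}
\label{eq:J}
J=-\alpha\scp{z}{\bar w}\lesssim\alpha\beta^{a-1/2}\norm{z}+\alpha\beta^{a-1}\norm{h}.
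\end{equation}
Let
\[
M=\max\bigl\{1,(J\alpha^{-2\nu})^{1/(1+2\nu)}\bigr\},\qquad B=\{|h|>M\tau\}.
\]
By Lemma~\ref{lem:proj}, $he\ge M\tau^2$ on $B$ and $h^2\le Mhe$ outside $B$. In particular $|B|\lesssim J/M\le(\alpha M)^{2\nu}$. As $\norm{z}\le\sqrt{J/\alpha}$, estimate~\eqref{eq:small} yields $\norm{h}\lesssim\sqrt{MJ}$. With $\beta=M\alpha$ in~\eqref{eq:J} we arrive at
\[
J\lesssim\alpha^{2a}M^{2a-1}.
\]
If $M=1$, this is $J\lesssim\alpha^{2a}$. Otherwise it is $J^{1+\nu-a}\lesssim\alpha^{\nu+a}$.
\end{proof}

The two exponents in~(ii) are compared by
\begin{equation}
\label{eq:compare}
\frac{\nu+a}{2(1+\nu-a)}-a=\frac{(\nu-a)(1-2a)}{2(1+\nu-a)}.
\end{equation}

\section{Converse results and activity of the bounds}
\label{sec:converse}

We now bound the possible gain. A small error $e$ says that the set $A$ is small, but gives no direct information on the size of $h$ there. For exact data we recover this information by comparing two values of $\alpha$.

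\begin{theorem}
\label{thm:conv}
Let~\eqref{eq:A} hold and let $\norm{e_\alpha}=O(\alpha^a)$ with $a>\nu/(1+\nu)$. Then
\[
\norm{f_\beta}=O(\beta^a)\ \text{ if }a\ge\nu,\qquad
\norm{f_\beta}=O(\beta^{1+\nu-\nu/a})\ \text{ if }a<\nu.
\]
\end{theorem}
\begin{proof}
Put $\xi=(2e_{\alpha/2}-e_\alpha)/\alpha$ and $z=S\xi=w_\alpha-w_{\alpha/2}$. The function $g=h_\alpha-h_{\alpha/2}$ equals $S^*z$, so
\[
\norm{z}^2=\scp{g}{\xi}\lesssim\alpha^{a-1}\norm{g}.
\]
The set $B=A_\alpha\cup A_{\alpha/2}$ has measure $O(\alpha^{2a})$, and $g=e_\alpha-e_{\alpha/2}$ outside $B$. Hence~\eqref{eq:small} gives
\[
\norm{g}\lesssim\alpha^a+\alpha^{a/(2\nu)}\alpha^{(a-1)/2}\norm{g}^{1/2},
\]
and therefore
\begin{equation}
\label{eq:increment}
\norm{h_\alpha-h_{\alpha/2}}\lesssim\alpha^a+\alpha^{a+a/\nu-1}.
\end{equation}
Both exponents are positive. Thus $(h_{2^{-j}\alpha})_j$ is a Cauchy sequence in $U$. Its limit is zero, because $e_t\to0$ and $|A_t|\to0$ imply that $h_t\to0$ in measure. By summation, $\norm{h_\alpha}$ also satisfies the bound in~\eqref{eq:increment}.

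Finally $\bar u=T(-e_\alpha/\alpha)-h_\alpha$, so Lemma~\ref{lem:spec}(i) gives
\[
\norm{f_\beta}\lesssim\alpha^{a-1}\bigl(\beta+\alpha+\alpha^{a/\nu}\bigr).
\]
We choose $\alpha=\beta$ if $a\ge\nu$, and $\alpha=\beta^{\nu/a}$ otherwise.
\end{proof}

The next result covers all parameter choice rules, since the infimum in $\Err$ is taken after the data are known.

\begin{theorem}
\label{thm:convnoise}
Let~\eqref{eq:A} hold and let $\Err(\delta)=O(\delta^{2s/(2s+1)})$ with $s>\nu$. Then $p\ge\min\{s,1\}$.
\end{theorem}
\begin{proof}
The hypothesis implies $\inf_\alpha\norm{e_\alpha}=0$. By Lemma~\ref{lem:proj}, $\bar u$ is then a limit in measure of elements of $\ran S^*$. If $S$ has finite rank, this space is closed under convergence in measure and equals $\ran T$, so $\norm{f_\beta}=O(\beta)$. From now on let $S$ have infinite rank.

Let $\beta>0$ be a small eigenvalue of $T$. Choose a normalized eigenfunction $\phi$ with $\scp{\bar u}{\phi}\le0$, and put
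\[
\varepsilon=L\beta^s,\qquad y=y_d+3\varepsilon S\phi .
\]
The noise level is $\delta=3L\beta^{s+1/2}$, so $\Err(\delta)\le C(3L)^{2s/(2s+1)}\beta^s$. We fix $L$ so large that this is less than $\varepsilon$. Then there is an $\alpha>0$ with $\norm{e}\le\varepsilon$, in the notation~\eqref{eq:notation}.

The element $\xi=(3\varepsilon\phi-e)/\alpha$ satisfies $w=S\xi$, hence $T\xi=\bar u+h$. Moreover $\norm{\xi}\le4\varepsilon/\alpha\le2\scp{\xi}{\phi}$. We obtain an estimate that no longer contains $\alpha$:
\[
\beta\norm{\xi}\le2\scp{T\xi}{\phi}=2\scp{\bar u+h}{\phi}\le2\norm{h}.
\]
Lemma~\ref{lem:spec}(i) now gives $\norm{f_\beta}\le3\norm{h}$ and $h-f_\beta=T(\xi+f_\beta/\beta)$. By~\eqref{eq:T},
\[
\norm{h-f_\beta}_r\le5K\beta^{-\theta/2}\norm{h}.
\]
Put $\eta=\frac\theta2(\frac s\nu-1)>0$. Since $|A|\lesssim\beta^{2s}$, we have $|A|^{1/2-1/r}\lesssim\beta^{\theta/2+\eta}$. Thus
\[
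\norm{h}\le\norm{e}+|A|^{1/2-1/r}\norm{h}_r\lesssim\beta^s+\beta^\eta\norm{h}+\beta^{\theta/2+\eta}\norm{f_\beta}_r.
\]
We absorb the middle term and find, for all small eigenvalues $\beta>0$,
\begin{equation}
\label{eq:boot}
\norm{E_\beta\bar u}\le2\norm{f_\beta}\lesssim\beta^s+\beta^{\theta/2+\eta}\norm{f_\beta}_r.
\end{equation}

Suppose that $p<\min\{s,1\}$. Choose $a\ge0$ with $a>p-\eta$, $a\ne\theta/2$ and $\norm{f_t}=O(t^a)$; if $p=0$, take $a=0$. Then choose $a'$ with $p<a'<\min\{s,1,a+\eta\}$. By~\eqref{eq:boot} and Lemma~\ref{lem:Lr}, $\norm{E_\beta\bar u}\lesssim\beta^{a'}$ at all small positive eigenvalues. For any $t>0$ we have $E_t=E_\beta$, where $\beta>0$ is the largest eigenvalue not exceeding $t$. Hence $\norm{E_t\bar u}=O(t^{a'})$. Lemma~\ref{lem:spec}(ii) gives $p\ge a'$, a contradiction.
\end{proof}

We can now prove the bounds announced in the introduction.

\begin{theorem}
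\label{thm:main}
Let~\eqref{eq:interior} and~\eqref{eq:A} hold and let $p<1$. If $p\ge\nu$, then $q=p$ and $\rho=2p/(2p+1)$. If $p<\nu$, then~\eqref{eq:q} and~\eqref{eq:rho} hold.
\end{theorem}
\begin{proof}
The lower bounds are trivial for $p=0$. For $p>0$, those for $q$ follow from Theorem~\ref{thm:direct} with $a\uparrow p$ and from~\eqref{eq:compare}. By Lemma~\ref{lem:proj}, the increasing map $t\mapsto2t/(2t+1)$ turns them into the stated lower bounds for $\rho$.

If $p\ge\nu$ and $q>p$, Theorem~\ref{thm:conv} with $a\in(p,q)$ gives the contradiction $p\ge a$. If $p<\nu$ and $q>\nu/(1+\nu-p)$, choose $a$ with $\nu/(1+\nu-p)<a<\min\{q,\nu\}$. The same theorem gives $p\ge1+\nu-\nu/a>p$, again a contradiction. Finally, if the upper bound for $\rho$ failed, there would be an $s>\max\{p,\nu\}$ with $2s/(2s+1)<\rho$. Theorem~\ref{thm:convnoise} excludes this.
\end{proof}

For $r=\infty$, fast convergence of either method forces the bounds to become inactive.

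\begin{corollary}
\label{cor:inactive}
Let~\eqref{eq:A} hold with $r=\infty$. Assume that $p>\nu$, or $q>\nu$, or $\rho>2\nu/(2\nu+1)$. Then for all small $\alpha$ we have $u_\alpha(y_d)=v_\alpha(y_d)$ and $\tau/2\le u_\alpha(y_d)\le b-\tau/2$.
\end{corollary}
\begin{proof}
Here $\nu=\theta/2\le1/2$. By Theorems~\ref{thm:conv} and~\ref{thm:convnoise}, each of the three conditions implies $p>\nu$. Lemma~\ref{lem:Lr} gives $\norm{f_\alpha}_\infty\to0$. Thus $v_\alpha(y_d)$ satisfies the asserted inequalities for small $\alpha$, and so it is also the constrained minimizer.
\end{proof}

\section{State constraints and Lavrentiev regularization}
\label{sec:lav}

Let $u_\alpha^\lambda(y)$ be the solution of~\eqref{eq:P} with $y$ in place of $y_d$. The following observation is a variant of~\cite[Theorem~5.2]{LR}.

\begin{proposition}
\label{prop:lav}
Let $S:U\to L^\infty(D')$ be bounded and let $S\bar u\le\psi-\tau$ on $D'$. There are $\lambda_0,\varepsilon_0>0$ with the following property. If $0\le\lambda\le\lambda_0$, $\alpha>0$, $y\in Y$, and one of $u_\alpha(y)$ and $u_\alpha^\lambda(y)$ has distance less than $\varepsilon_0$ from $\bar u$, then the two coincide.
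\end{proposition}
\begin{proof}
Choose $\lambda_0\norm{b}_\infty\le\tau/2$ and $\varepsilon_0\norm{S}_{U\to L^\infty(D')}\le\tau/2$. Every $u$ with $0\le u\le b$ and $\norm{u-\bar u}<\varepsilon_0$ then satisfies $\lambda u+Su\le\psi$. So the two feasible sets agree in an open ball around $\bar u$. A solution of either problem in this ball is a local solution of the other, and by strict convexity it is the global one.
\end{proof}

Under these assumptions the total error of the joint regularization has the same orders $q$ and $\rho$, for any choice of $\lambda\in[0,\lambda_0]$. In the examples below the assumptions hold if $\psi$ is a sufficiently large constant.

\section{Sharpness for Fredholm integral operators}
\label{sec:examples}

\subsection{Lipschitz kernels}

\begin{lemma}
Let $D$ be a bounded Lipschitz domain, $Y=L^2(D)$, and let $S$ be an integral operator with Lipschitz kernel. Then~\eqref{eq:A} holds with $r=\infty$ and $\theta=N/(N+2)$, so that $\nu=N/(2N+4)$.
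\end{lemma}
\begin{proof}
Let $g=S^*w\ne0$. Its Lipschitz constant is at most $C\norm{w}$. For $0<t\le1$, a ball of radius $t$ centered in $D$ meets $D$ in a set of measure $\gtrsim t^N$. Averaging over this set gives $\norm{g}_\infty\lesssim t\norm{w}+t^{-N/2}\norm{g}$. We take $t^{1+N/2}=\norm{g}/(\norm{S}\norm{w})$.
\end{proof}

\subsection{A family of operators}

In the following construction the unconstrained error is essentially a spike, which becomes taller and narrower as $\alpha\to0$. The bounds cut it off. For operators of type~I this reduces the error. For type~II it forces a larger error on a second, wider set.

Let $N\ge2$, $D=(-\frac12,\frac12)^N$, $Y=U$ and $b=2$. Fix $0<a<1$ and $\mu\ge a$, and put
\[
\beta_k=2^{-k},\qquad R_k=\beta_k^{a-1/2},\qquad k\ge0.
\]
For a small fixed $\kappa>0$, place pairwise disjoint open balls $B_0,B_0',B_1,B_1',\dots$ consecutively along the $x_N$-axis, inside $\{|x|<1/4\}$. The radius of $B_k$ is $\kappa\beta_k^{2\mu/N}$ and that of $B_k'$ is $\kappa\beta_k^{(a+\mu)/N}$. The balls accumulate at a single point $x_*$.

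Let $\varphi\ne0$ be smooth, odd in $x_1$ and compactly supported in the unit ball, with $|\varphi|\le1/2$. Let $\varphi_k$ and $\varphi_k'$ be its translated and dilated copies on $B_k$ and $B_k'$, with unchanged height. We define
\[
\begin{array}{llll}
\text{type I:}& g_k=\beta_k^{a-\mu}\varphi_k,&\Omega_k=B_k,&\varepsilon_k=\beta_k^\mu,\\[1mm]
\text{type II:}& g_k=\beta_k^{a-\mu}\varphi_k+\varphi_k',&\Omega_k=B_k\cup B_k',&\varepsilon_k=\beta_k^{(a+\mu)/2}.
\end{array}
\]
In both cases the functions $1,g_0,g_1,\dots$ are orthogonal, and
\begin{equation}
\label{eq:sizes}
\norm{g_k}\asymp\beta_k^a,\qquad\norm{g_k}_1\asymp\beta_k^{a+\mu},\qquad\norm{\min\{|g_k|,1\}}\asymp\varepsilon_k.
\end{equation}
Let $(\zeta_k)_{k\ge0}$ be the orthonormal cosine basis of $L^2(D)$, ordered by frequency. Then $\norm{\zeta_k}_\infty\lesssim1$ and $\norm{\nabla\zeta_k}_\infty\lesssim k$. We set
\begin{equation}
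\label{eq:S}
Su=\zeta_0\int_Du\,dx+\sum_{k\ge1}\frac{\scp{g_k-g_{k-1}}{u}}{R_k}\,\zeta_k,\qquad\bar u=1-g_0,\qquad y_d=S\bar u.
\end{equation}
The function $\bar u$ is smooth and satisfies~\eqref{eq:interior} with $\tau=1/2$.

For $w\in Y$ we use the coordinates
\[
\gamma=\scp{w}{\zeta_0}-1,\qquad t_0=1,\qquad t_k=\scp{w}{\zeta_k}/R_k\ \ (k\ge1),\qquad s_k=t_k-t_{k+1}.
\]
They give
\begin{equation}
\label{eq:h}
S^*w-\bar u=\gamma+\sum_{k\ge0}s_kg_k.
\end{equation}

\begin{lemma}
\label{lem:map}
The operator $S$ is a compact integral operator with dense range, and it is bounded from $U$ to $L^\infty(D)$. Moreover:
\begin{enumerate}
\item[(i)] If $2<r\le\infty$ and $\mu\le1/(2-4/r)$, then $S^*:Y\to L^r(D)$ is bounded.
\item[(ii)] If $\mu<1/2$, then $S^*:Y\to L^\infty(D)$ is compact.
\item[(iii)] For type~I and $\mu\le N/(2N+4)$, the kernel is Lipschitz continuous.
\end{enumerate}
\end{lemma}
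\begin{proof}
The numbers $\norm{g_k-g_{k-1}}/R_k\asymp\beta_k^{1/2}$ are summable. Hence $S$ is a Hilbert--Schmidt operator and is bounded into $L^\infty(D)$. If $S^*w=0$, then~\eqref{eq:h} gives $\gamma=-1$, $s_0=1$ and $s_k=0$ for $k\ge1$. So $w=0$, and the range of $S$ is dense.

From $\mu\ge a$ we get $\norm{\varphi_k'}_r\lesssim\beta_k^{(a+\mu)/r}\le\beta_k^{a-\mu+2\mu/r}$. Thus, for both types,
\[
\norm{g_k}_r/R_k\lesssim\beta_k^{1/2-\mu(1-2/r)}.
\]
In case~(i) these numbers are bounded. Since the $g_k$ have disjoint supports and $R_k\asymp R_{k-1}$, we obtain $\norm{S^*w}_r\lesssim\norm{(\scp{w}{\zeta_k})_k}_{\ell^r}\le\norm{w}$. In case~(ii) they are summable for $r=\infty$, so $S^*:Y\to L^\infty(D)$ is a norm limit of operators of finite rank.

In case~(iii) the series for the kernel,
\[
\zeta_0(x)+\sum_{k\ge1}R_k^{-1}\zeta_k(x)\bigl(g_k(x')-g_{k-1}(x')\bigr),
\]
converges uniformly. The gradient of the $k$th term is bounded by a multiple of $k\beta_k^{1/2-\mu}+\beta_k^{1/2-\mu-2\mu/N}\lesssim1$. At each point at most two of these gradients are nonzero. So the partial sums are uniformly Lipschitz continuous.
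\end{proof}

\subsection{Exact convergence rates}

We treat both methods together. For the unconstrained method we define $e$, $w$ and $h$ by~\eqref{eq:notation} with $u=v_\alpha(y)$, so that $e=h$. In both cases $h$ is given by~\eqref{eq:h}. We put $F_k=\scp{g_k}{e}$ and note that $F_k\to0$ as $k\to\infty$.

\begin{lemma}
\label{lem:structure}
Let $\alpha>0$ and $y\in Y$.
\begin{enumerate}
\item[(i)] For the constrained method, $\min\{|\gamma|,1\}\le2|\int_De\,dx|\le2\min\{\norm{e},\norm{Se}\}$.
\item[(ii)] For the constrained method with $|\gamma|\le1/4$, we have $e=\gamma$ outside $\bigcup_k\Omega_k$. On $\Omega_k$, the function $e-\gamma$ has the sign of $s_kg_k$, and
\begin{equation}
\label{eq:clip}
\min\{|s_kg_k|,\tfrac14\}\le|e-\gamma|\le\min\{|s_kg_k|,2\}.
\end{equation}
\item[(iii)] Let $y=y_d-\delta\zeta_m$ with $\delta\ge0$ and $m\ge1$. For the constrained method assume $|\gamma|\le1/4$. Then, for both methods,
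\begin{equation}
\label{eq:rec}
F_{k-1}-F_k=\alpha R_k^2t_k\ \ (k\ge1,\ k\ne m),\qquad F_{m-1}-F_m=\alpha R_m^2t_m+\delta R_m,
\end{equation}
and $t_m\ge0$ implies $F_m\ge0$. If $\delta=0$, then all $F_k\ge0$ and $1=t_0\ge t_1\ge\dots\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $P$ be the projection of $\RR$ onto $[-1,1]$. Then $u-1=P(\gamma+g)$, where $g$ is odd in $x_1$ and vanishes on at least half of $D$. The function
\[
P(\gamma+g)+P(\gamma-g)=P(g+\gamma)-P(g-\gamma)
\]
is everywhere zero or of the sign of $\gamma$. Its integral is $2\int_D(u-1)\,dx=2\int_De\,dx$. The set $\{g=0\}$ therefore gives the first inequality. The second follows from $|D|=1$ and $\int_De\,dx=\scp{Se}{\zeta_0}$.

(ii) By Lemma~\ref{lem:proj}, $e-\gamma$ is the projection of $h-\gamma$ onto an interval that contains $[-\frac14,\frac14]$ and is contained in $[-2,2]$.

(iii) The equations~\eqref{eq:rec} are the components of $\alpha w=-Se-\delta\zeta_m$. Since $g_k$ has mean zero, $F_k=\scp{g_k}{e-\gamma}$. Hence $F_k$ has the sign of $s_k$ for both methods.

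Suppose that $t_m\ge0$ and $F_m<0$. Then $t_{m+1}>t_m\ge0$, and~\eqref{eq:rec} gives $F_{m+1}<F_m$. By induction $F_k\le F_m<0$ for all $k\ge m$, which contradicts $F_k\to0$.

For $\delta=0$ this argument applies at every index $k\ge0$, and also with reversed signs. Thus $t_k\ge0$ implies $F_k\ge0$ and $t_{k+1}\le t_k$. If in this situation $t_{k+1}<0$, then $F_{k+1}\le0$, and~\eqref{eq:rec} gives $F_k<0$, which is impossible. Induction from $t_0=1$ finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:rates}
For the problems~\eqref{eq:S} of either type, $\norm{f_\alpha}\asymp\alpha^a$ as $\alpha\to0$. Moreover, as $\alpha,\delta\to0$,
\begin{align*}
\norm{e_\alpha}&\asymp\alpha^{\frac{\mu}{1+\mu-a}},&\Err(\delta)&\asymp\delta^{\frac{2\mu}{2\mu+1}}&&\text{for type I},\\
\norm{e_\alpha}&\asymp\alpha^{\frac{\mu+a}{2(1+\mu-a)}},&\Err(\delta)&\asymp\delta^{\frac{\mu+a}{2\mu+1}}&&\text{for type II with }a>1/2.
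\end{align*}
\end{theorem}
\begin{proof}
We write $F_k$ as a telescoping sum ending in $F_m$ and use $\sum_{i\le k}\beta_i^{-a}\lesssim\beta_k^{-a}$. This gives, for all $m\ge0$,
\begin{equation}
\label{eq:sum}
\sum_{k=0}^m\beta_k^{-a}|F_k|\lesssim\sum_{k=1}^m\beta_k^{-a}|F_{k-1}-F_k|+\beta_m^{-a}|F_m|.
\end{equation}
For exact data, whenever Lemma~\ref{lem:structure}(iii) applies, we have $|F_{k-1}-F_k|\le\alpha R_k^2$. As $a<1$, the sum on the right is then $\lesssim\alpha\beta_m^{a-1}$.

\emph{Step 1: the unconstrained method.}
Let $y=y_d$. We have $F_k=s_k\norm{g_k}^2$ and $0\le s_k\le1$. The $\zeta_0$-component of $\alpha w=-Se$ is $\alpha(1+\gamma)=-\gamma$, so $|\gamma|\le\alpha$. By~\eqref{eq:h}, \eqref{eq:sizes} and~\eqref{eq:sum},
\[
\norm{f_\alpha}\le|\gamma|+\sum_{k\le m}\frac{F_k}{\norm{g_k}}+\sum_{k>m}\norm{g_k}\lesssim\alpha\beta_m^{a-1}+\beta_m^a.
\]
The choice $\beta_m\asymp\alpha$ gives the upper bound. Next, $\alpha R_m^2t_m\le F_{m-1}\le\norm{g_{m-1}}^2$ shows that $t_m\lesssim\beta_m/\alpha$. Hence there is an $m$ with $\beta_m\asymp\alpha$ and $t_m\le1/2$. For this $m$,
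\[
\frac12\le\sum_{k<m}s_k\le\sum_{k<m}\frac{\norm{f_\alpha}}{\norm{g_k}}\lesssim\alpha^{-a}\norm{f_\alpha}.
\]

\emph{Step 2: lower bounds for the constrained method.}
Let $y=y_d-\delta\zeta_m$ with $\delta\ge0$ and $m\ge1$. We claim that, for a sufficiently large constant $L$,
\begin{equation}
\label{eq:lower}
\alpha R_m^2+\delta R_m\ge L\beta_m^{a+\mu}\quad\Longrightarrow\quad\norm{e}\gtrsim\varepsilon_m.
\end{equation}
We may assume $\norm{e}\le1/8$. Lemma~\ref{lem:structure}(i) then gives $|\gamma|\le2\norm{e}\le1/4$. By~\eqref{eq:clip} and~\eqref{eq:sizes},
\begin{equation}
\label{eq:sk}
\min\{|s_k|,1\}\,\varepsilon_k\lesssim\norm{e-\gamma}\le3\norm{e}.
\end{equation}
If $t_m\ge1/2$, then $F_m\ge0$, and~\eqref{eq:rec} gives $F_{m-1}\ge\frac L2\beta_m^{a+\mu}$. For large $L$ this contradicts $|F_{m-1}|\le2\norm{g_{m-1}}_1$. Hence $\sum_{k<m}s_k=1-t_m>1/2$, and
\[
\frac12\le\sum_{k<m}\min\{|s_k|,1\}\lesssim\norm{e}\sum_{k<m}\varepsilon_k^{-1}\lesssim\frac{\norm{e}}{\varepsilon_m}.
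\]
This proves~\eqref{eq:lower}.

For exact data we take the least $m$ with $L\beta_m^{1+\mu-a}\le\alpha$. For noise level $\delta>0$ we take the least $m$ with $L\beta_m^{\mu+1/2}\le\delta$; then~\eqref{eq:lower} applies to every $\alpha>0$. Inserting the values of $\varepsilon_m$ gives all four lower bounds.

\emph{Step 3: upper bounds for type I.}
Let $y$ and $\alpha$ be such that $\norm{Se}\le1/8$. Then $|\gamma|\le2\norm{Se}\le1/4$. Put $\vartheta_k=\min\{|s_k|\beta_k^{a-\mu},1\}$. By~\eqref{eq:clip},
\[
\tfrac14\vartheta_k|\varphi_k|\le|e-\gamma|\le2\vartheta_k\quad\text{on }B_k.
\]
Since $g_k(e-\gamma)$ has constant sign, $|F_k|\gtrsim\vartheta_k\beta_k^{a+\mu}$. Therefore
\[
\norm{e-\gamma}_{L^2(B_k)}\lesssim\vartheta_k\beta_k^\mu\lesssim\min\{\beta_k^{-a}|F_k|,\beta_k^\mu\}.
\]
We sum over $k$ and use~\eqref{eq:sum} together with $|F_m|\le2\norm{g_m}_1$. For every $m\ge0$ this yields
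\begin{equation}
\label{eq:upper}
\norm{e}\lesssim|\gamma|+\sum_{k=1}^m\beta_k^{-a}|F_{k-1}-F_k|+\beta_m^\mu.
\end{equation}

For exact data, $\norm{Se_\alpha}\le\sqrt\alpha\norm{\bar u}\le1/8$ if $\alpha$ is small. Moreover $\int_De_\alpha\,dx=-\alpha(1+\gamma)$, so $|\gamma|\le3\alpha$ by Lemma~\ref{lem:structure}(i). Thus $\norm{e_\alpha}\lesssim\alpha\beta_m^{a-1}+\beta_m^\mu$, and we choose $\beta_m^{1+\mu-a}\asymp\alpha$.

For arbitrary data, \eqref{eq:S} gives $|F_{k-1}-F_k|\le R_k\norm{Se}$. So~\eqref{eq:upper} implies $\norm{e}\lesssim\beta_m^{-1/2}\norm{Se}+\beta_m^\mu$ for all $m$, and hence
\begin{equation}
\label{eq:stability}
\norm{e}\lesssim\norm{Se}^{2\mu/(2\mu+1)}.
\end{equation}
If $\norm{y-y_d}\le\delta$ and $\alpha=\delta^2$, comparison with $\bar u$ in the Tikhonov functional shows that $\norm{Se}\lesssim\delta$. This gives the upper bound for $\Err(\delta)$.

\emph{Step 4: upper bounds for type II.}
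Here $\mu\ge a>1/2$. By Lemma~\ref{lem:map}(i), assumption~\eqref{eq:A} holds with $\theta=1$ and $r=4\mu/(2\mu-1)$, that is, with $\nu=\mu$. The upper bounds follow from Step~1, Theorem~\ref{thm:direct}(ii), \eqref{eq:compare} and Lemma~\ref{lem:proj}.
\end{proof}

By~\eqref{eq:stability}, the rate for noisy data in type~I is reached by every parameter choice whose residual is $O(\delta)$, for instance by the discrepancy principle.

\subsection{Injective operators}

The null space of $S$ can be removed without changing the rates for exact data.

\begin{proposition}
\label{prop:inj}
Let $S$ be of type~I, or of type~II with $a>1/2$. There is an injective operator $\tilde S$ with the properties listed in Lemma~\ref{lem:map} whose errors for the data $\tilde S\bar u$ satisfy $\tilde f_\alpha=f_\alpha$ and $\norm{\tilde e_\alpha-e_\alpha}\le4\alpha^{3/2}$.
\end{proposition}
\begin{proof}
If $Su=0$, then $\scp{g_k}{u}$ is independent of $k$ and tends to zero. So $\ker S$ is the orthogonal complement of $\{1,g_0,g_1,\dots\}$. Fix $\chi_*\in C_c^\infty(D)$ with integral $1$ and support in $\{|x|>1/4\}$. The map
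\[
\chi\mapsto\chi-\chi_*\int_D\chi\,dx-\sum_{k\ge0}\frac{\scp{\chi}{g_k}}{\norm{g_k}^2}\,g_k
\]
is a bounded projection of $U$ onto $\ker S$. It maps the dense subspace $C_c^\infty(D\setminus\{x_*\})$ into itself. Hence $\ker S$ has an orthonormal basis $(\chi_j)_{j\ge0}$ in this subspace.

Since $e_\alpha\to0$, Lemma~\ref{lem:structure}(i) and~\eqref{eq:sk} show that $\gamma\to0$ and $s_k\to0$ for each fixed $k$ as $\alpha\to0$. The support of $\chi_j$ meets only finitely many balls. So there is an $\alpha_j\in(0,1]$ such that $e_\alpha=h_\alpha$ on this support for $\alpha\le\alpha_j$. By~\eqref{eq:h}, $\scp{\chi_j}{e_\alpha}=0$ for these $\alpha$.

Define $S_0$ by~\eqref{eq:S} with $\zeta_{2k}$ in place of $\zeta_k$, and put
\[
S_1u=\sum_{j\ge0}\frac{2^{-j}\alpha_j^2}{1+\norm{\chi_j}_{C^1}}\scp{\chi_j}{u}\,\zeta_{2j+1},\qquad\tilde S=S_0+S_1.
\]
The operator $S_1$ has a Lipschitz kernel. The ranges of $S_0$ and $S_1$ are orthogonal, and so are those of their adjoints. It follows that $\tilde S$ and $\tilde S^*$ are injective and that Lemma~\ref{lem:map} remains valid.

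The choice of $\alpha_j$ and $\norm{e_\alpha}\le2$ give $\norm{S_1e_\alpha}\le4\alpha^2$. Let $\Phi$ be the Tikhonov functional for $S$ and $y_d$. The functional for $\tilde S$ is $\Phi(u)+\norm{S_1(u-\bar u)}^2$. Strong convexity of $\Phi$ and optimality of $\bar u+\tilde e_\alpha$ yield
\[
\alpha\norm{\tilde e_\alpha-e_\alpha}^2\le\Phi(\bar u+\tilde e_\alpha)-\Phi(\bar u+e_\alpha)\le\norm{S_1e_\alpha}^2\le16\alpha^4.
\]
Since $S_1f_\alpha=0$, the same argument without constraints gives $\tilde f_\alpha=f_\alpha$.
\end{proof}

\subsection{Attainable orders}

\begin{theorem}
\label{thm:sharp}
Let $D=(-\frac12,\frac12)^N$ with $N\ge2$, $Y=U$ and $b=2$. Consider one of the following classes:
\begin{enumerate}
\item[(a)] integral operators with Lipschitz kernel, with $\nu=N/(2N+4)$;
\item[(b)] compact integral operators whose adjoint is bounded into $L^r(D)$ for a fixed $2<r\le\infty$, with $\nu=1/(2-4/r)$.
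\end{enumerate}
Let $0<p<\min\{\nu,1\}$. Each value of $q$ allowed by~\eqref{eq:q} is attained by an injective operator in the class with dense range and a smooth $\bar u$ that satisfies~\eqref{eq:interior} and has unconstrained order $p$. The same holds, without injectivity, for each value of $\rho$ allowed by~\eqref{eq:rho}. In class~(b) with $r=\infty$, all values other than the upper endpoints are attained with compact $S^*:Y\to L^\infty(D)$.
\end{theorem}
\begin{proof}
Take $a=p$ and let $\mu$ run through $[p,\nu]$. By Lemma~\ref{lem:map}, the operators of type~I belong to the class. By Theorem~\ref{thm:rates}, their orders $q$ and $\rho$ run from $p$ and $2p/(2p+1)$ to the upper endpoints. If $p\le1/2$, this covers both intervals by~\eqref{eq:compare}. If $p>1/2$, we are in class~(b), and type~II supplies the remaining values. Proposition~\ref{prop:inj} gives the injective examples, and Lemma~\ref{lem:map}(ii) gives the last assertion.
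\end{proof}

The examples also identify the critical source condition for inactivity.

\begin{corollary}
\label{cor:source}
Consider class~(a), or class~(b) with $r=\infty$. If $\bar u\in\ran T^s$ with $s>\nu$ and~\eqref{eq:interior} holds, the bounds are inactive at $u_\alpha(y_d)$ for all small $\alpha$. For every $0<s<\nu$ there is an example satisfying~\eqref{eq:interior} and $\bar u\in\ran T^s$ in which they are active on a set of positive measure for all small $\alpha$. Its operator is injective, has dense range and is bounded into $L^\infty(D)$, and its adjoint is compact into $L^\infty(D)$.
\end{corollary}
\begin{proof}
The source condition implies $p\ge\min\{s,1\}$, so the first claim follows from Corollary~\ref{cor:inactive}. For the second, take the injective version of type~I with $s<a<\mu<\nu$. Then $\bar u\in\ran T^s$ by~\eqref{eq:dyadic}. Theorem~\ref{thm:rates} and Proposition~\ref{prop:inj} show that the constrained and unconstrained minimizers differ for all small $\alpha$. By Lemma~\ref{lem:proj}, $|A_\alpha|>0$.
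\end{proof}

\section*{Conclusion}

The source exponent $1/2$ in~\cite[Theorem~4.1]{LR} cannot be lowered under the operator hypotheses made there. For Lipschitz kernels on Lipschitz domains it can be replaced by any exponent above $N/(2N+4)$, and in general by none below. In the range $0<p<\min\{\nu,1\}$, bounds that are inactive at the solution may change the convergence order. For the classes in Theorem~\ref{thm:sharp}, the intervals~\eqref{eq:q} and~\eqref{eq:rho} give exactly the possible values. The examples are constructed for this purpose, and we do not claim that the effect occurs for a particular operator such as the solution operator of the Poisson equation.

We have not determined whether~\eqref{eq:rho} is sharp among injective operators. For $\nu=1/2$ and every $p\in(0,1/2)$, Proposition~\ref{prop:inj} and Lemma~\ref{lem:proj} give injective examples with $\rho\ge2/(5-2p)>2/5$, while the upper bound is $1/2$.

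\end{document}
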